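# Entanglement and Rate-Limited Quantum Feedback in the Two-User Linear Deterministic Interference Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—On the two-user linear deterministic interference channel, a bit of feedback buys at most one bit of sum-rate. We ask what becomes of this rule when the terminals are quantum. The forward channel stays classical, with arbitrary binary transfer matrices, but the four terminals may share a finite-dimensional entangled state and the feedback links may carry qubits. We determine the capacity region and the exact exponent at which the probability of correct decoding decays outside it. For both, a link carrying $c$ bits and $q$ qubits to a transmitter that stores $s$ entangled qubits is equivalent to a link carrying $c+q+\min(q,s)$ bits. In particular, entanglement changes neither when the feedback is classical. For the symmetric Gaussian channel with finite constellations, we prove an upper bound that, together with a known scheme, gives the same equivalence for the sum-rate capacity to within a constant gap.

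## I. INTRODUCTION

Feedback can raise the capacity of the two-user Gaussian interference channel by an unbounded amount [1]. Vahid and Avestimehr [2] found how much feedback this takes in the linear deterministic model of [3]: the symmetric sum-rate capacity grows by one bit per feedback bit until it saturates. Vahid, Suh and Avestimehr [4] then obtained the capacity region for arbitrary gains, and the symmetric Gaussian sum-rate capacity to within a constant. The converse in [2] attributes the gain in weak interference to the dependence that feedback creates between the two inputs.

Entanglement also creates dependence, and it needs no communication. It does not increase the capacity of a classical point-to-point channel [5], but it does increase the capacity of some classical interference and multiple-access channels [6], [7]. The larger class of non-signaling correlations helps even on the binary adder channel and in wireless broadcast models [8]–[10]. So can entanglement replace some of the feedback, or make each feedback bit go further? And what is a qubit of feedback worth?

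The converses in [2], [4] do not settle this. They use the fact that the two messages determine every signal in the network. Shared randomness can be removed by conditioning on it, but an entangled state cannot. Moreover, a receiver may have to measure its share to produce feedback long before it decodes.

Our main contribution is an exact answer for every two-user linear deterministic channel over $\mathbb F_2$. Superdense coding [11] on the two feedback links attains everything that quantum resources can attain. This holds for the capacity region, and also for the exponent of the probability of correct decoding outside the region, the quantity found in [12] for point-to-point channels. A strong converse was known under strong interference without feedback [13]. To our knowledge, the exponent with rate-limited feedback is new even for classical codes.

The converse uses no entropies. We treat each transmitter and its receiver as one device, write the success probability as an inner product of two families of operators, and apply the Cauchy–Schwarz inequality. We borrow two standard tools: the dimension bound behind the limits on superdense coding (see [14]) and the pinching inequality [15]. Inside the capacity region, our scheme is a variant of the block Markov schemes of [1], [4], with the rate splitting of [16].

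Section II states the model and the results. Section III gives the transmission strategies and Section IV the converse. Section V compares the resources numerically, and Section VI concludes.

## II. PROBLEM SETUP AND THE MAIN RESULT

Throughout, $\{i,j\}=\{1,2\}$ and logarithms are to base 2. In each time slot, receiver $i$ observes

$$Y_i=H_iX_i+V_j,\qquad V_j=G_jX_j, \tag{1}$$

where $H_i$ and $G_i$ are fixed matrices over $\mathbb F_2$. Matrices act on sequences slot by slot. Define

$$n_i=\operatorname{rank}H_i,\qquad m_i=\operatorname{rank}G_i,\qquad p_i=\dim H_i(\ker G_i),$$

$$e_i=\dim\big(H_i(\ker G_i)+\operatorname{im}G_j\big),\qquad r_i=\dim\big(\operatorname{im}H_i+\operatorname{im}G_j\big).$$

These definitions give

$$p_i\le n_i\le r_i,\qquad \max(p_i,m_j)\le e_i,\qquad r_i\le e_i+m_i. \tag{2}$$

The symmetric channel of [2] has $n_i=n$, $m_i=m$, $p_i=(n-m)^+$, $e_i=\max(m,n-m)$ and $r_i=\max(n,m)$.

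A code of length $K$ carries independent uniform messages $W_i\in\{1,\dots,M_i\}$. The four terminals start with a joint quantum state $\rho$ that is independent of the messages. All quantum systems are finite-dimensional. Each slot has three steps.

1. Transmitter $i$ measures its memory, in a way that may depend on $W_i$ and its past outcomes, to produce $X_i$. It keeps the post-measurement state.
2. Receiver $i$ obtains $Y_i$ and applies to its memory a quantum operation that may depend on everything it has received.
3. That operation outputs a classical register and a quantum register, which join the memory of transmitter $i$.

At the end, each receiver measures its memory to estimate its message. We write $P_c$ for the probability that both estimates are correct. The capacity region is the closure of the set of rate pairs for which $P_c\to1$ is possible.

Register sizes are fixed in advance. Feedback link $i$ carries at most $Kc_i$ bits and $Kq_i$ qubits in total, with $c_i,q_i<\infty$. Transmitter $i$ holds at most $Ks_i$ qubits of $\rho$, where $s_i=\infty$ means no restriction. The state is otherwise arbitrary. Shared classical randomness is free, since our upper bounds hold for each of its values. The *effective feedback rate* of link $i$ is

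$$C_i=c_i+q_i+\min(q_i,s_i).$$

For $R_1,R_2\ge0$, put

$$\tau_i=(R_i-p_i)^+,\qquad \sigma_i=\max(R_i-r_i,\,-m_j),$$

$$\eta_i=R_i-e_i-C_i,\qquad \gamma_i=\max(\tau_i+\sigma_i,\ \eta_i),$$

and

$$\mathcal E=\max\Big\{0,\ \tau_1+\sigma_2,\ \tau_2+\sigma_1,\ R_1-n_1-C_2,\ R_2-n_2-C_1,\ \frac{\gamma_1+\gamma_2}{2}\Big\}. \tag{3}$$

*Theorem 2.1:* For the channel (1) and any $R_1,R_2\ge0$, the following hold.

(a) Every code with $M_i\ge2^{KR_i}$ satisfies

$$P_c\le 3(Km_1+1)(Km_2+1)\,2^{-K\mathcal E}.$$

(b) There are codes with $M_i\ge2^{KR_i}$ and $P_c\ge2^{-K\mathcal E-o(K)}$. They use quantum resources only to carry bits over the feedback links.

(c) The capacity region is the set where $\mathcal E=0$. Equivalently, it consists of the nonnegative pairs that satisfy, for $i=1,2$,

$$\begin{aligned}
R_i&\le\min(r_i,\ p_i+m_i,\ n_i+C_j),\\
R_1+R_2&\le\min(p_i+r_j,\ e_1+e_2+C_1+C_2),\\
2R_i+R_j&\le p_i+r_i+e_j+C_j.
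\end{aligned} \tag{4}$$

For classical codes and shift matrices, part (c) is the capacity theorem of [4].

To compare with [2], take the symmetric channel with $C_1=C_2=C$, and set $d=\min\{n,\max(m,n-m)\}$. Then

$$C_{\rm sum}=\min\{2d+2C,\ \max(2n-m,m)\}, \tag{5}$$

and at $R_1=R_2=R$,

$$\mathcal E=\max\{0,\ R-d-C,\ 2R-\max(2n-m,m)\}. \tag{6}$$

We note the following cases.

- Case 1 ($q_i=0$): With classical feedback, no amount of entanglement changes the capacity or the exponent.
- Case 2 ($s_i=0$): If the transmitters store no entanglement, each feedback qubit buys one bit of sum-rate until saturation.
- Case 3 ($s_i\ge q_i$): Each feedback qubit buys two bits of sum-rate until saturation. Further entanglement buys nothing.

Our second result concerns the complex Gaussian channel $Y_i=aX_i+bX_j+Z_i$. The noises are independent $\mathcal{CN}(0,1)$, and $\mathbb E\|X_i^K\|^2\le K$. Put $\mathsf{SNR}=|a|^2$ and $\mathsf{INR}=|b|^2$. Codes are as above. Each code uses finite input constellations, which may grow arbitrarily with $K$, and the receivers' operations are measurable in their observations.

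*Theorem 2.2:* For this channel with $C_1=C_2=C$, the sum-rate capacity is at most $B(C)+14$, where $B(C)$ is the smallest of

$$\begin{aligned}
&2\log(1+\mathsf{SNR})+2C,\\
&\log\Big(1+\frac{\mathsf{SNR}}{1+\mathsf{INR}}\Big)+\log(1+\mathsf{SNR}+\mathsf{INR}),\\
&2\log\Big(1+\mathsf{INR}+\frac{\mathsf{SNR}}{1+\mathsf{INR}}\Big)+2C.
\end{aligned} \tag{7}$$

By [4, Sec. VI], classical codes with feedback links of rate $C$ achieve the sum-rate $B(C)$ to within a constant independent of the gains. Superdense coding combined with that scheme is therefore within a constant of optimal.

## III. TRANSMISSION STRATEGIES

Let transmitter $i$ and receiver $i$ share $\lfloor K\min(q_i,s_i)\rfloor$ maximally entangled qubit pairs. Superdense coding turns link $i$ into a classical link of rate $C_i$. The rest of this section is classical.

We begin with the example $n=2$, $m=1$ from [2]. In the first slot, the transmitters send $(a_1,a_2)$ and $(b_1,b_2)$. Receiver 1 feeds back $a_2+b_1$, so transmitter 1 learns $b_1$. Likewise, transmitter 2 learns $a_1$. They next send $(b_1,a_3)$ and $(a_1,b_3)$, and each receiver decodes three bits.

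Now remove the feedback, and let both transmitters act as though $a_1=b_1$. Their two guesses are right together with probability $1/2$. Thus a single coincidence replaces two feedback bits, and we attain the exponent $1/2$ that (6) gives at $R=3/2$.

The general strategy bets that parts of the two messages coincide and treats them as a common message. We therefore first give a scheme with such a message.

*Lemma 3.1:* Suppose an additional message of rate $R_0$ is known to both transmitters and wanted by both receivers. A nonnegative triple $(R_0,R_1,R_2)$ is in the closure of the achievable set if, for $i=1,2$,

$$\begin{aligned}
R_0+R_i&\le r_i, &&\text{(8a)}\\
R_0+R_1+R_2&\le p_i+r_j, &&\text{(8b)}\\
R_i&\le\min(p_i+m_i,\ n_i+C_j), &&\text{(8c)}\\
R_1+R_2&\le e_1+e_2+C_1+C_2, &&\text{(8d)}\\
R_0+2R_i+R_j&\le p_i+r_i+e_j+C_j. &&\text{(8e)}
\end{aligned}$$

*Proof:*

*Rate splitting.* We claim there are public rates $U_i\in[0,R_i]$ with

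$$R_i-U_i\le p_i,\quad U_i\le m_i,\quad R_i-U_i+U_j\le e_i+C_i,\quad R_0+R_i+U_j\le r_i. \tag{9}$$

Put $l_i=(R_i-p_i)^+$, $h_i=\min(R_i,\,m_i,\,r_j-R_0-R_j)$ and $\delta_i=e_i+C_i-R_i$. The requirements say that $U_i\in[l_i,h_i]$ and $U_2-U_1\in[-\delta_2,\delta_1]$. These three intervals are nonempty by (8a)–(8d). A solution therefore exists if $l_i\le h_j+\delta_j$ for both $i$. There are three possibilities.

1. If $h_j=R_j$, use $l_i\le m_i\le e_j$.
2. If $h_j=m_j$, use $l_i\le r_j-R_j\le m_j+e_j-R_j$.
3. If $h_j=r_i-R_0-R_i$, use (8e) when $l_i>0$. When $l_i=0$, use (8b) and $p_j\le e_j$.

*Encoding.* Use $J$ blocks of length $N$. Each block carries a common index $w_0$, public indices $u_i$ and private indices $t_i$, of nominal rates $R_0$, $U_i$ and $R_i-U_i$. An index of nominal rate $R$ has $\lfloor N(R-\epsilon)^+\rfloor$ bits, where $\epsilon>0$ is smaller than every positive nominal rate.

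Let $k_i=NC_j-O(1)$ be the number of bits that link $j$ carries per block. Before block $\ell$, both transmitters know a string $g_\ell$ of $k_1+k_2$ bits, with $g_1=0$. Write $z=(g_\ell,w_0)$. Independently for each block, draw:

- a uniform sequence $v_i(z,u_i)\in(\operatorname{im}G_i)^N$ for every $(z,u_i)$;
- a uniform solution $x_i(z,u_i,t_i)$ of $G_ix=v_i(z,u_i)$ for every $(z,u_i,t_i)$;
- a uniform binary matrix $\Gamma_i$ with $k_i$ rows;
- a uniform string $\Delta(z)$ of $k_1+k_2$ bits for every $z$.

Transmitter $i$ sends $x_i(z,u_i,t_i)$. Receiver $j$ feeds back $\Gamma_iy_j$. Transmitter $j$ subtracts $\Gamma_iH_jx_j$ and obtains $\Gamma_iv_i$. Both transmitters can now form

$$g_{\ell+1}=(\Gamma_1v_1,\Gamma_2v_2)+\Delta(z).$$

*Decoding.* Receiver $i$ has nothing to decode unless $R_0+R_i>0$. In that case $r_i\ge1$, so $g_{J+1}$ can be delivered to it in $O(N)$ extra slots. It then decodes backward. Knowing $g_{\ell+1}$, it looks for a tuple $(z,u_i,t_i,u_j)$ that reproduces both $y_i$ and $g_{\ell+1}$. It needs only $(z,u_i,t_i)$ to be correct.

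The true indices are independent of the current block's random code. This gives the following bounds for false tuples.

| False tuple | Number, at most | Probability of passing, at most |
|---|---|---|
| only $t_i$ wrong | $2^{N(R_i-U_i)}$ | $2^{-Np_i}$ |
| $z,u_j$ right, $u_i$ wrong | $2^{NR_i}$ | $2^{-Nn_i-k_i}+2^{-N(p_i+m_i)}$ |
| $z,u_i$ right, $t_i,u_j$ wrong | $2^{N(R_i-U_i+U_j)}$ | $2^{-Ne_i-k_j}+2^{-N(p_i+m_j)}$ |
| $z$ right, $u_i,u_j$ wrong | $2^{N(R_i+U_j)}$ | $2^{-Nr_i}$ |
| $z$ wrong | $2^{N(R_0+R_i+U_j)+k_1+k_2}$ | $2^{-Nr_i-k_1-k_2}$ |

In the second and third rows, the first term covers a false public codeword that differs from the true one but has the same hash. The second term covers one that equals the true codeword. In the last row, $\Delta(z)$ makes the hash test independent of the output test.

In every nonempty row, some counted index has positive nominal rate, so the count is smaller than listed by a factor of at least $2^{N\epsilon}$. By (8c) and (9), the error probability is $O(J2^{-N\epsilon})$. Let $N\to\infty$, then $J\to\infty$ and $\epsilon\to0$. ∎

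We can now prove Theorem 2.1(b). Given $(R_1,R_2)$, define

$$R_i'=\big(R_i-\mathcal E+(R_j-r_j)^+\big)^+,\qquad R_0=R_1+R_2-\mathcal E-R_1'-R_2'.$$

We check that $(R_0,R_1',R_2')$ meets the conditions of Lemma 3.1.

1) *Nonnegativity.* If both $R_i'$ vanish, then $R_0=R_1+R_2-\mathcal E\ge0$, because no term of (3) exceeds $R_1+R_2$. If only $R_i'$ is positive, then $R_0=\min(R_j,r_j)$. If both are positive, then

$$R_0=\mathcal E-(R_1-r_1)^+-(R_2-r_2)^+.$$

This is nonnegative because $\mathcal E\ge0$ and $\mathcal E\ge\tau_i+\sigma_j\ge(R_i-r_i)^++R_j-r_j$.

2) *Conditions (8a) and (8b).* We have

$$R_0+R_i'=R_1+R_2-\mathcal E-R_j'\le\min(R_i,r_i), \tag{10}$$

$$R_0+R_1'+R_2'=R_1+R_2-\mathcal E\le p_i+r_j. \tag{11}$$

3) *Condition (8c).* By (11) and the definition of $R_i'$, either $R_i'\le p_i$ or $R_i'=R_i-\mathcal E$. In the first case use $p_i\le n_i$. In the second, use $\mathcal E\ge\tau_i+\sigma_j\ge R_i-p_i-m_i$ and $\mathcal E\ge R_i-n_i-C_j$.

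4) *Condition (8d).* If $R_i'=0$, then $R_j'\le p_j+m_j\le e_1+e_2$. Otherwise, note that $\eta_i\le\tau_i$ implies $\eta_i+(R_i-r_i)^+\le\gamma_i$. Hence

$$R_1'+R_2'-\sum_i(e_i+C_i)=\sum_i\big[\eta_i+(R_i-r_i)^+\big]-2\mathcal E\le0.$$

5) *Condition (8e).* Its left side is $R_i'+R_1+R_2-\mathcal E$. If $R_i'\le p_i$, this is at most $p_i+p_j+r_i\le p_i+e_j+r_i$ by (11). If $R_i'=R_i-\mathcal E$, use $2\mathcal E\ge\tau_i+\sigma_i+\eta_j$.

Take a code from Lemma 3.1 whose three messages have

$$K_0=\lfloor K(R_0-\epsilon)^+\rfloor,\qquad K_i=\lfloor K(R_i'-\epsilon)^+\rfloor$$

bits. Let $M_i=2^{\lceil KR_i\rceil}$. By (10), $K_0+K_i\le\log M_i$. Transmitter $i$ treats the first $K_0$ bits of $W_i$ as the common message and the next $K_i$ bits as its own message. Receiver $i$ guesses the remaining bits.

The two prefixes agree with probability $2^{-K_0}$. Given that they agree, the three messages are independent and uniform. Therefore

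$$P_c\ge(1-o(1))\,2^{-K_0}\prod_i\frac{2^{K_0+K_i}}{M_i}\ge2^{-K(\mathcal E+3\epsilon)-O(1)}.$$

Since $\epsilon$ is arbitrary, part (b) follows.

If $\mathcal E=0$, then $R_i'\ge R_i$, and $R_0\ge0$ forces $R_i'=R_i$ and $R_0=0$. So $\mathcal E=0$ implies (4). Lemma 3.1 shows that (4) lies in the capacity region. Part (a), proved next, shows that $\mathcal E=0$ throughout the capacity region, and this gives part (c).

## IV. CONVERSE

We first describe pair $i$, meaning transmitter $i$ and receiver $i$, by operators on its share of $\rho$. Here $x$, $y$ and $v$ denote sequences of length $K$. Let $T$ be the transmitter's share. Let $F$ and $Q$ collect all the classical and all the quantum feedback registers of the pair.

For a fixed received sequence $y$, the receiver's operations compose to an instrument $\{\mathcal D^y_{\hat w}\}$ from its share to $FQ$, with outcome $\hat w$. That is, these maps are completely positive and $\mathcal D^y=\sum_{\hat w}\mathcal D^y_{\hat w}$ preserves trace. For a fixed message $w$, the transmitter's operations compose to a measurement on $TFQ$ with operators $A^w_x\succeq0$ and $\sum_xA^w_x=I$.

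The transmitter's operation in slot $k$ and the receiver's operations in slots $k,k+1,\dots$ act on different systems. For fixed $y$, we may therefore perform all the receiver's operations first. The record $(w,x,y,\hat w)$ thus corresponds to the operator $(\mathrm{id}\otimes\mathcal D^y_{\hat w})^*(A^w_x)$, where $*$ denotes the adjoint map. Put

$$L_i(x,y)=\frac1{M_i}\sum_w(\mathrm{id}\otimes\mathcal D^y_w)^*(A^w_x)\succeq0.$$

No quantum system passes between the two pairs. Hence the probability of the sequences $x_1,x_2,y_1,y_2$ together with correct decoding is the memoryless channel law multiplied by

$$\operatorname{Tr}\rho\,[L_1(x_1,y_1)\otimes L_2(x_2,y_2)]. \tag{12}$$

This description and the next lemma apply to both the deterministic and the Gaussian channel.

*Lemma 4.1:* For every $y$, we have $\sum_xL_i(x,y)=I/M_i$. Moreover, there are operators $\Pi_i(x)\succeq0$ with $\sum_x\Pi_i(x)=I$ such that

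$$L_i(x,y)\preceq2^{KC_i}\,\Pi_i(x)\qquad\text{for all }x,y.$$

*Proof:* The first claim follows from $\sum_xA^w_x=I$ and $(\mathcal D^y)^*(I)=I$.

For the second, let $\bar A_x=M_i^{-1}\sum_wA^w_x$, so that

$$L_i(x,y)\preceq(\mathrm{id}\otimes\mathcal D^y)^*(\bar A_x).$$

Since $F$ is classical, we may take $\bar A_x$ to be block diagonal in $F$. Let $d_T,d_F,d_Q$ be the dimensions of the three systems.

Every positive operator $A$ on $TQ$ satisfies $A\preceq d_Q\operatorname{Tr}_Q(A)\otimes I$. Indeed, the average of its conjugates by the $d_Q^2$ Weyl unitaries on $Q$ is $\operatorname{Tr}_Q(A)\otimes I/d_Q$, and one of those conjugates is $A$. Applying this to each block gives the first of the two bounds

$$\bar A_x\preceq d_Q\operatorname{Tr}_{FQ}(\bar A_x)\otimes I,\qquad \bar A_x\preceq\operatorname{Tr}(\bar A_x)\,I.$$

The second holds for every positive operator. Both right sides have the form $O_T\otimes I$, which $(\mathrm{id}\otimes\mathcal D^y)^*$ maps to $O_T\otimes I$ for every $y$. Their sums over $x$ are $d_Fd_Q^2I$ and $d_Fd_Qd_TI$. Choose the smaller one, normalize it, and use $d_Fd_Q\min(d_Q,d_T)\le2^{KC_i}$. ∎

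We also need a bound on a sum of squares. Suppose nonnegative numbers satisfy $S(u,v)\le\Phi\,\Pi(u)$, $\sum_u\Pi(u)\le1$ and $\sum_vS(u,v)\le\lambda$. Then $\sum_{u,v}S(u,v)^2\le\Phi\lambda$. Operator inequalities cannot be multiplied in this way, and the next lemma is the substitute.

*Lemma 4.2:* Let $\mathcal U$ and $\mathcal V$ be finite measure spaces, where $\mathcal U$ has total measure $\mu>0$. Let $S(u,v)$ and $\Pi(u)$ be measurable families of positive operators with

$$S(u,v)\preceq\Phi\,\Pi(u),\qquad \Pi(u)\preceq\kappa I,\qquad \int\Pi(u)\,du\preceq I,\qquad \int S(u,v)\,dv\preceq\lambda I.$$

Let $\nu$ be a positive integer with $2^{\nu-1}\ge\kappa\mu$. Then there are operators $\tilde S(u,v)\succeq S(u,v)$ with

$$\iint\tilde S(u,v)^2\,du\,dv\preceq3\nu^2\Phi\lambda\,I.$$

*Proof:* Let $P_0(u)$ be the spectral projector of $\Pi(u)$ for $[0,1/\mu]$. For $1\le\ell<\nu$, let $P_\ell(u)$ be its spectral projector for $(2^{\ell-1}/\mu,\,2^\ell/\mu]$. These $\nu$ projectors sum to $I$. The pinching inequality [15] states that, for any such projectors and any $S\succeq0$,

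$$S\preceq\tilde S:=\nu\sum_\ell P_\ell SP_\ell.$$

Since $P_\ell SP_\ell\preceq\Phi(2^\ell/\mu)P_\ell$, we have

$$\tilde S^2=\nu^2\sum_\ell(P_\ell SP_\ell)^2\preceq\nu^2\Phi\sum_\ell\frac{2^\ell}{\mu}P_\ell SP_\ell.$$

The projectors do not depend on $v$, so

$$\int\tilde S^2\,dv\preceq\nu^2\Phi\lambda\sum_\ell\frac{2^\ell}{\mu}P_\ell(u)\preceq\nu^2\Phi\lambda\Big(2\Pi(u)+\frac I\mu\Big).$$

Integrating over $u$ proves the claim. ∎

The loss $3\nu^2$ does not depend on the dimension of the Hilbert space. This is what allows unlimited entanglement.

### A. The deterministic channel

For $v=(v_1,v_2)$ with $v_i\in(\operatorname{im}G_i)^K$, define

$$S_i(v)=\sum_{x:\,G_ix=v_i}L_i(x,H_ix+v_j),\qquad \bar\Pi_i(v_i)=\sum_{x:\,G_ix=v_i}\Pi_i(x).$$

By (1) and (12),

$$P_c=\sum_v\operatorname{Tr}\rho\,[S_1(v)\otimes S_2(v)]. \tag{13}$$

The map $(x,v_j)\mapsto(x,H_ix+v_j)$ is injective. So, by Lemma 4.1, the sum of $S_i(v)$ over any set of values of $v$ is at most $I/M_i$ times the number of sequences $y_i$ compatible with that set. This number is

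- $2^{Kp_i}$ if both $v_i$ and $v_j$ are fixed;
- $2^{Ke_i}$ if only $v_i$ is fixed;
- $2^{Kn_i}$ if only $v_j$ is fixed;
- $2^{Kr_i}$ if neither is fixed.

We also have $\sum_{v_i}S_i(v)\preceq I$ for each of the $2^{Km_j}$ values of $v_j$. Indeed, this sum is the operator for correct decoding when pair $i$ runs alone against the fixed interference sequence $v_j$.

Together with the second part of Lemma 4.1, these facts give

$$S_i(v)\preceq2^{-K\tau_i}I,\qquad \sum_vS_i(v)\preceq2^{-K\sigma_i}I, \tag{14}$$

$$\sum_{v_i}S_i(v)\preceq2^{K(n_i-R_i)}I,\qquad \sum_{v_j}S_i(v)\preceq2^{K(e_i-R_i)}I, \tag{15}$$

$$S_i(v)\preceq2^{KC_i}\bar\Pi_i(v_i),\qquad \sum_{v_i}\bar\Pi_i(v_i)=I. \tag{16}$$

There is nothing to prove if $\mathcal E=0$. Otherwise, we consider which term attains the maximum in (3).

• Case 1 ($\mathcal E=\tau_i+\sigma_j$)

In (13), apply the first bound of (14) to $S_i$ and the second to $S_j$. This gives $P_c\le2^{-K\mathcal E}$.

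• Case 2 ($\mathcal E=R_i-n_i-C_j$)

Apply (16) to $S_j$. Sum over $v_i$ using (15), and then sum over $v_j$. Again $P_c\le2^{-K\mathcal E}$.

• Case 3 ($\mathcal E=(\gamma_1+\gamma_2)/2$)

For each $i$, we find operators $\tilde S_i(v)\succeq S_i(v)$ with

$$\sum_v\tilde S_i(v)^2\preceq3(Km_i+1)^2\,2^{-K\gamma_i}I. \tag{17}$$

If $\gamma_i=\tau_i+\sigma_i$, take $\tilde S_i=S_i$. Then $S_i^2\preceq2^{-K\tau_i}S_i$, and (17) follows from (14).

If $\gamma_i=\eta_i$, apply Lemma 4.2 with counting measures, $u=v_i$, and

$$\mu=2^{Km_i},\quad \kappa=1,\quad \nu=Km_i+1,\quad \Phi=2^{KC_i},\quad \lambda=2^{K(e_i-R_i)}.$$

Its hypotheses are (15) and (16).

By positivity, $S_1\otimes S_2\preceq\tilde S_1\otimes\tilde S_2$. The Cauchy–Schwarz inequality now gives

$$\begin{aligned}
P_c&\le\Big(\sum_v\operatorname{Tr}\rho\,[\tilde S_1(v)^2\otimes I]\Big)^{1/2}\Big(\sum_v\operatorname{Tr}\rho\,[I\otimes\tilde S_2(v)^2]\Big)^{1/2}\\
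&\le3(Km_1+1)(Km_2+1)\,2^{-K\mathcal E}.
\end{aligned}$$

Theorem 2.1 is proved. ∎

### B. The Gaussian channel

Let $P'$ be the probability that both receivers decode correctly and that both input sequences and both noise sequences have norm at most $3\sqrt K$. Markov's inequality gives $P'\ge P_c-4/9$. So $P'$ stays bounded away from zero at any achievable rate pair.

Let $\phi$ be the noise density on $\mathbb C^K$, set to zero outside the ball of radius $3\sqrt K$. Restrict all sums over inputs to that ball. Then $\phi\le\pi^{-K}$, and by (12),

$$P'=\sum_{x_1,x_2}\iint\phi(y_1-ax_1-bx_2)\,\phi(y_2-ax_2-bx_1)\operatorname{Tr}\rho\,[L_1(x_1,y_1)\otimes L_2(x_2,y_2)]\,dy_1\,dy_2.$$

Call a ball of radius $3t\sqrt K$ a *$t$-ball*. Its volume is $(9\pi t^2K)^K/K!$, which is at most $\pi^K\omega(t)$ for $\omega(t)=(9\mathrm e\,t^2)^K$.

Put $v_i=y_j-ax_j$ and $\theta=|a|/\max(1,|b|)$. Whenever $\phi(v_i-bx_i)>0$, the vector $ax_i$ lies in a $\theta$-ball determined by $v_i$. Its center is $av_i/b$ if $|b|\ge1$, and $0$ otherwise. We bound $P'$ in three ways.

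1) Use $L_j\preceq2^{KC}\Pi_j(x_j)$ and integrate out $y_j$. Given $x_j$, the vector $y_i$ lies in a $(1+|a|)$-ball. Bound the remaining density by $\pi^{-K}$ on that ball. Sum over $x_i$ using Lemma 4.1, integrate over $y_i$, and sum over $x_j$. We obtain

$$P'\le 2^{KC}\,\omega(1+|a|)/M_i. \tag{18}$$

2) The vector $y_2$ lies in a fixed $(1+|a|+|b|)$-ball. Given $(x_2,y_2)$, the vector $y_1$ lies in a $(1+\theta)$-ball. Bound both densities by $\pi^{-K}$ on these balls, and eliminate $x_1,y_1,x_2,y_2$ in that order. We obtain

$$P'\le\omega(1+\theta)\,\omega(1+|a|+|b|)/(M_1M_2). \tag{19}$$

3) Let $v_1$ and $v_2$ range over the $(1+|b|)$-ball at the origin, and define

$$S_i(v)=\sum_x\phi(v_i-bx)L_i(x,ax+v_j),\qquad \bar\Pi_i(v_i)=\sum_x\phi(v_i-bx)\Pi_i(x).$$

A change of variables gives $P'=\iint\operatorname{Tr}\rho\,[S_1\otimes S_2]\,dv_1\,dv_2$. We have $S_i\preceq2^{KC}\bar\Pi_i$, $\bar\Pi_i\preceq\pi^{-K}I$ and $\int\bar\Pi_i\,dv_i\preceq I$. For fixed $v_i$, every contributing $y=ax+v_j$ lies in one $(1+|b|+\theta)$-ball. Lemma 4.1 therefore gives

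$$\int S_i\,dv_j\preceq\omega(1+|b|+\theta)\,I/M_i.$$

Lemma 4.2 applies with $\kappa\mu\le\omega(1+|b|)$, so we may take $\nu=O(K)$. The Cauchy–Schwarz inequality then gives

$$P'\le O(K^2)\,2^{KC}\,\omega(1+|b|+\theta)/\sqrt{M_1M_2}. \tag{20}$$

Finally, $\theta^2\le2\,\mathsf{SNR}/(1+\mathsf{INR})$, and so

$$(1+|a|)^2\le2(1+\mathsf{SNR}),\qquad (1+|a|+|b|)^2\le3(1+\mathsf{SNR}+\mathsf{INR}),$$

$$(1+\theta)^2\le3\Big(1+\frac{\mathsf{SNR}}{1+\mathsf{INR}}\Big),\qquad (1+|b|+\theta)^2\le4\Big(1+\mathsf{INR}+\frac{\mathsf{SNR}}{1+\mathsf{INR}}\Big).$$

Take logarithms in (18)–(20), divide by $K$, and let $K\to\infty$. The sum-rate exceeds each expression in (7) by at most $2\log(36\mathrm e)<14$. This proves Theorem 2.2. ∎

## V. NUMERICAL COMPARISON

The table lists $C_{\rm sum}/n$ from (5). In the two middle columns, each feedback link carries $n/8$ bits or qubits per slot, which is the rate plotted in [2].

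| $m/n$ | No feedback, any entanglement | Bits with any entanglement, or qubits with none | Qubits with unlimited entanglement | Unlimited feedback |
|---|---|---|---|---|
| 1/4 | 1.5 | 1.75 | 1.75 | 1.75 |
| 3/8 | 1.25 | 1.5 | 1.625 | 1.625 |
| 1/2 | 1 | 1.25 | 1.5 | 1.5 |
| 1 | 1 | 1 | 1 | 1 |
| 3 | 2 | 2.25 | 2.5 | 3 |

Equation (6) also shows that the exponent depends on which bound is active. Just above capacity, it is half the excess sum-rate if the feedback has not saturated, and the full excess if it has.

## VI. CONCLUSION

We found the capacity region and the correct-decoding exponent of the two-user linear deterministic interference channel over $\mathbb F_2$, with finite-dimensional entanglement and rate-limited classical or quantum feedback. The rule that a feedback bit buys at most one bit holds under such entanglement. A feedback qubit counts as one or two bits, according to the entanglement stored at the transmitter.

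For the Gaussian channel we treated only the symmetric sum-rate, and only to within a constant. The Cauchy–Schwarz step relies on there being two pairs, so three or more users appear to need a different argument.
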